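\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Critical Sample Size for Bootstrapping $\ell_p$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the $\ell_p$-norm, $p\in[1,\infty]$, of a sum of $n$ i.i.d.\ centered random vectors in $\R^d$. The covariance matrix is arbitrary of rank at most $r$, and linear functionals of the data have equivalent $L_s$ and $L_2$ norms for some $s\ge4$. We determine the worst-case sample size needed to approximate the distribution of this statistic in Kolmogorov-Smirnov distance, up to factors polynomial in the moment constant and in $\min(p,\log d)$. Above it, Gaussian approximation and the multiplier bootstrap are valid. Below it, Gaussian approximation fails and no estimator is uniformly consistent. For fixed $p$, $s$ and moment constant with $p\le s(s-1)/2$, the exact condition is $r=o(n)$, whatever the dimension. For larger $p$ and unrestricted dimension the critical rank is a smaller power of $n$. For light tails the critical sample size has transitions at $p=\log d$ and $p=2\log d$, and it becomes polylogarithmic only at the second. These results give the valid range of the approximations proposed by Giessing and Fan (2020), and correct some of their bounds.
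\end{abstract}

\noindent{\small\textbf{Keywords:} Bootstrap; minimax lower bound; Gaussian approximation; anti-concentration; heavy tails; phase transition.}

\section{Introduction}
Consider i.i.d.\ centered random vectors $X_1,\dots,X_n\in\R^d$ with covariance matrix $\Sigma$, and the \emph{$\ell_p$-statistic}
\begin{align*}
T_{n,p}:=\Big\|\frac1{\sqrt n}\sum_{i=1}^nX_i\Big\|_p,\qquad p\in[1,\infty].
\end{align*}
We ask how large $n$ must be before the distribution of $T_{n,p}$ is close to that of its Gaussian counterpart, or can be estimated from the data.

\citet{GF20} took up this question for all exponents at once. Their bounds involve the dimension $d$, the rank $r$ of $\Sigma$, the exponent $p$, and the number $s$ of moments. The bounds suggest three conclusions. The required sample size becomes polylogarithmic in $d$ at $p=\log d$; $s$ moments serve the exponents $p\le s$; and small exponents call for a structured estimate of $\Sigma$. In their Appendix A.3 they also raise the problem of minimax lower bounds. We find the worst-case sample size as a function of all four parameters, and the answer revises each of these conclusions.

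Sharp results are known at two exponents. For $p=2$, $\Sigma=I_d$ and bounded fourth moments, uniform Gaussian approximation holds exactly when $d=o(n)$ \citep{XZW19,FK24}; \citet{NSSU26} obtain the optimal error for general spectra. For $p=\infty$, the theory begun by \citet{CCK13} now gives sharp rates without eigenvalue conditions \citep{CCKK26}, and with $s$ moments the critical dimension is about $n^{s/2-1}$ \citep{ZW17,KP23}. Much less is known in between. The conditions of \citet{GF23} require $d=o(n^{1/3})$ when $p$ is fixed and $\Sigma=I_d$. Bounds over all convex sets \citep{FK24,Ling26,Zh26} apply to every $p$. With $s$ moments, however, no such bound can reach beyond rank $n^{1-2/s}$ by more than a logarithmic factor, as Theorem~\ref{thm:lower} with $p=\infty$ shows.

Our first contribution is a pair of lower bounds, one for Gaussian approximation and one for arbitrary estimators of the distribution of $T_{n,p}$. They come from two obstructions: a random scale shared by all coordinates, and a rare large observation. Our second contribution is to show that, under $L_s$-$L_2$ moment equivalence with $s\ge4$, there are no others. Once $n$ clears both by a factor polynomial in the moment constant and in $p\wedge\log d$, the ordinary multiplier bootstrap is consistent for every covariance matrix.

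For fixed $p$ and $s$ this gives a necessary and sufficient condition. It is simply $r=o(n)$ for all $p\le s(s-1)/2$, so about $\sqrt{2p}$ moments do as well as Gaussian tails. For light tails, unrestricted rank and $p=\beta\log d$, the critical sample size is $d^{\gamma(\beta)}$ up to logarithms. The exponent $\gamma(\beta)$ is explicit and is positive exactly when $\beta<2$.

Two technical results carry the upper bound. One is an anti-concentration inequality: up to a polynomial in $p\wedge\log d$, no centered Gaussian vector has an $\ell_p$-norm with smaller relative fluctuations than the standard one. The other is a central limit theorem that is accurate on the scale of these fluctuations and needs only finitely many moments.

\emph{Organization.} Section~\ref{sec:method} defines the approximations and their errors, and Section~\ref{sec:main} states the results. Section~\ref{sec:app} treats inference on a mean vector. Appendix~\ref{apx:tech} presents the technical results and Appendix~\ref{apx:proofs} the proofs.

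\emph{Notation.} The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. The vector $G$ is standard Gaussian and the scalar $g$ is standard normal. The Kolmogorov-Smirnov distance between the laws of $U$ and $V$ is $\varrho(U,V)$. We set $1/\infty=0$.

\section{Methodology}\label{sec:method}
\subsection{Gaussian proxy and multiplier bootstrap}
Let $Z\sim N(0,\Sigma)$, and let $g_1,\dots,g_n$ be i.i.d.\ standard normal and independent of the sample $X=\{X_i\}_{i=1}^n$. Put
\begin{align*}
\widetilde T_p:=\|Z\|_p,\qquad T^*_{n,p}:=\Big\|\frac1{\sqrt n}\sum_{i=1}^ng_i(X_i-\bar X_n)\Big\|_p .
\end{align*}
In the terminology of \citet{GF20}, $T^*_{n,p}$ is the naive Gaussian parametric bootstrap statistic. It uses no information on the structure of $\Sigma$.

\subsection{Three measures of error}
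For a class $\mathcal P$ of laws of $X_1$ define
\begin{align*}
\mathcal G_n&:=\sup_{\mathcal P}\varrho(T_{n,p},\widetilde T_p),\\
\mathcal B_n&:=\sup_{\mathcal P}\E\sup_t\big|\PP(T^*_{n,p}\le t\mid X)-\PP(T_{n,p}\le t)\big|,\\
\mathcal M_n&:=\inf_{\widehat J}\sup_{\mathcal P}\E\sup_t\big|\widehat J(t)-\PP(T_{n,p}\le t)\big|.
\end{align*}
The infimum is over all estimators based on $X$. It includes the Gaussian parametric bootstrap with any covariance estimate, and $\mathcal M_n\le\mathcal B_n$.

\section{Theoretical analysis}\label{sec:main}
\subsection{Assumptions}
Let $1\le r\le d$ be integers, $s\in[4,\infty)$ and $K\ge\sqrt s$. Except in Corollary~\ref{cor:light}, $\mathcal P$ consists of all laws that satisfy the following assumption. The moment condition is Assumption 3 of \citet{GF20}.

\begin{assumption}[Rank and moments]\label{ass}
The vector $X_1\in\R^d$ is centered, $1\le\mathrm{rank}(\Sigma)\le r$, and $(\E|u'X_1|^s)^{1/s}\le K(u'\Sigma u)^{1/2}$ for all $u\in\R^d$.
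\end{assumption}

Define
\begin{align*}
N=N(d,p):=\begin{cases}
d\,2^{-p},&p\le\log d,\\
d^2\big(p/(2e\log d)\big)^p,&\log d<p<2\log d,\\
1,&p\ge2\log d.
\end{cases}
\end{align*}
One checks that $1\vee d2^{-p}\le N\le d$. With $m:=d\wedge r^{s/2}$ and $q:=p\vee s$, the \emph{critical sample size} is
\begin{align}\label{eq:nstar}
n_*:=\nu_1\vee\nu_2,\qquad \nu_1:=r\wedge N,\qquad \nu_2:=\big(m^{1-s/q}\,r^{s/(2q)}\big)^{2/(s-2)} .
\end{align}
Finally, put $\ell:=p\wedge\log(ed)$.

\subsection{Lower bounds}
\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge C_0\sqrt s$. For all $n\ge1$ and $p\in[1,\infty]$,
\begin{align*}
\mathcal G_n\gtrsim1\wedge\bigg\{\frac{\nu_1}n+\Big(\frac{c\,\nu_2}{\ell^2n}\Big)^{s/2-1}\bigg\},\qquad
\mathcal M_n\gtrsim1\wedge\bigg\{\sqrt{\frac{\nu_1}n}+\Big(\frac{c\,\nu_2}{\ell^2n}\Big)^{s/2-1}\bigg\}.
\end{align*}
The terms in $\nu_1$ are obtained from sub-Gaussian laws, whose covariance matrices are multiples of $I_d$ if $r=d$. For $p\ge s$, the terms in $\nu_2$ are obtained from two laws with the same covariance matrix.
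\end{theorem}

Thus sparsity or bandedness of $\Sigma$ cannot remove the first obstruction, and even knowledge of $\Sigma$ cannot remove the second. The first example is a Gaussian scale mixture, a device used for $p=2$ by \citet{FK24} and \citet{NSSU26}. The second is related to the example of \citet{ZW17} for maxima. We place its large observations along $m$ directions in a space of dimension only $r$, using a Euclidean section of $\ell_s^m$ as in \citet{BDGJN77}.

\subsection{Gaussian approximation and bootstrap consistency}
\begin{theorem}[Upper bound]\label{thm:upper}
For all $p\in[1,\infty]$ and $\varepsilon\in(0,1/2]$,
\begin{align*}
n\ge(K\ell/\varepsilon)^C\,n_*\qquad\text{implies}\qquad\mathcal G_n\vee\mathcal B_n\le\varepsilon .
\end{align*}
\end{theorem}

\begin{remark}
No bound on the variances or eigenvalues of $\Sigma$ is needed. We have not optimized $C$. The theorem locates the onset of consistency and does not give the best rate beyond it; for $p\in\{2,\infty\}$ the papers cited above have better rates.
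\end{remark}

\subsection{Phase transitions in the exponent}
\begin{corollary}[Fixed exponent]\label{cor:fixed}
Fix $p\in[1,\infty)$, $s\ge4$ and $K\ge C_0\sqrt s$, and let $d$ and $r$ vary with $n$. Each of $\mathcal G_n\to0$, $\mathcal B_n\to0$ and $\mathcal M_n\to0$ is equivalent to the following condition.
\begin{itemize}
\item[(i)] If $p\le s(s-1)/2$: $r=o(n)$.
\item[(ii)] If $p>s(s-1)/2$: $r=o(n)$ and $r^{1/2}(d\wedge r^{s/2})^{p/s-1}=o(n^{p/2-p/s})$. For $d\ge r^{s/2}$ this reads
\begin{align*}
r=o\Big(n^{\frac{p(s-2)}{s(p-s+1)}}\Big).
\end{align*}
\end{itemize}
\end{corollary}

For example, with four moments and unrestricted dimension, the critical rank is $n$ for $p\le6$. For $p>6$ it is $n^{p/(2p-6)}$.

\begin{corollary}[Light tails]\label{cor:light}
Let $a\in\{1,2\}$ and $K_0\ge C_0$. Let $\mathcal P$ consist of the centered laws with $1\le\mathrm{rank}(\Sigma)\le r$ whose Orlicz norms satisfy $\|u'X_1\|_{\psi_a}\le K_0(u'\Sigma u)^{1/2}$ for all $u$. For every $p\in[1,\infty]$ and $\varepsilon\in(0,1/2]$, the errors $\mathcal G_n,\mathcal B_n,\mathcal M_n$ are at least $c$ if $n\le r\wedge N$. They are at most $\varepsilon$ if $n\ge(K_0\log(ed)/\varepsilon)^C(r\wedge N)$.
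\end{corollary}

For $p=\beta\log d$ we have $N=d^{\gamma(\beta)}$, where
\begin{align*}
\gamma(\beta)=\begin{cases}1-\beta\log2,&\beta\le1,\\ 2-\beta\log(2e/\beta),&1\le\beta\le2,\\ 0,&\beta\ge2.\end{cases}
\end{align*}
In the worst case, the exponent $p=\log d$ therefore needs about $d^{0.307}$ observations, although this norm is within a factor $e$ of the maximum norm.

\begin{remark}[Comparison with \citealp{GF20}]
For fixed $p\le3$, the condition $r=o(n)$ is weaker than those in their Theorem 1. For larger $p$ that theorem cannot hold as stated. Take the scale mixture in Theorem~\ref{thm:lower} with $r=d$. Its Gaussian approximation error stays bounded away from zero if $p$ is fixed and $n=d$. In this setting their bounds (i) and (ii) tend to zero for $p>3$, and so does (iv) for $4/s+3/p<1$. Their bound (iii) is contradicted by $p=\beta\log d$, $1\le\beta<2$, and $n=\lfloor d^{\gamma(\beta)}\rfloor$.

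The discrepancy already appears in their anti-concentration bound, Theorem 7. For $\Sigma=I_d$ and fixed $p>1$ it asserts fluctuations of order at least $d^{1/(2p)}$, whereas the true order is $d^{1/p-1/2}$. Theorem~\ref{thm:anti} below is a replacement.
\end{remark}

\section{Application: Inference on a mean vector}\label{sec:app}
Suppose that the observations have unknown mean $\mu$. Let $c^*(1-\alpha)$ be the conditional $(1-\alpha)$-quantile of $T^*_{n,p}$, which can be computed without knowing $\mu$.

\begin{corollary}[Size and coverage]\label{cor:test}
If $X_1-\mu$ satisfies Assumption~\ref{ass} and $n,\varepsilon$ are as in Theorem~\ref{thm:upper}, then
\begin{align*}
\sup_{\alpha\in(0,1)}\Big|\PP\big(\sqrt n\|\bar X_n-\mu\|_p>c^*(1-\alpha)\big)-\alpha\Big|\le4\sqrt\varepsilon .
\end{align*}
\end{corollary}

Theorem~\ref{thm:lower} concerns the distribution function and does not exclude valid tests when $n<n_*$. For instance, sign-change tests are exact for symmetric data in any dimension.

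\section{Conclusion}
Under moment equivalence, the single quantity~\eqref{eq:nstar} governs Gaussian approximation, the multiplier bootstrap, and the best possible estimator. Structured covariance estimates may help for particular distributions, but they do not move the worst-case threshold. For growing $p$ our bounds leave a gap polynomial in $K$ and $p\wedge\log d$. Closing it would matter when $d$ is exponential in a power of $n$.

\appendix
\section{Additional results and technical lemmas}\label{apx:tech}
\subsection{Anti-concentration of Gaussian $\ell_p$-norms}
\begin{theorem}\label{thm:anti}
Let $p\in[1,\infty]$ and $1\le r\le d$.
\begin{itemize}
\item[(i)] For every centered Gaussian $Z\in\R^d$ whose covariance has rank between $1$ and $r$, and every $\varepsilon\in(0,1/2]$,
\begin{align*}
\sup_{t>0}\PP\Big(t\le\|Z\|_p\le t\big(1+(\varepsilon/\ell)^C\nu_1^{-1/2}\big)\Big)\le\varepsilon .
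\end{align*}
\item[(ii)] There is a nonzero $A\in\R^{d\times r}$ such that $\log\|AG\|_p$ lies in an interval of length $C\nu_1^{-1/2}$ with probability at least $3/4$. If $r=d$, one can take $A=I_d$.
\end{itemize}
\end{theorem}

For independent coordinates, the transitions at $\log d$ and $2\log d$ appear in the limit laws of \citet{Bo06}. The variance in that case was determined by \citet{PVZ17} and \citet{LT17}. What is new here is part (i), which holds for every covariance matrix. For maxima, see also \citet{Vi26}.

\subsection{Standardization and smoothing}\label{apx:setup}
Let $p<\infty$. Write $X_1=A\xi$, where $\xi$ has identity covariance and dimension at most $r$. Then
\begin{align}\label{eq:mom}
(\E|u'\xi|^s)^{1/s}\le K|u|\qquad\text{for all }u.
\end{align}
Write the nonzero rows of $A$ as $\sigma_ja_j'$ with $|a_j|=1$, and rescale $A$ so that the weights $c_j:=\sigma_j^p$ sum to one. Put
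\begin{align*}
y_j:=a_j'x,\qquad\rho_{jk}:=a_j'a_k,\qquad F_0(x):=\sum_jc_j|y_j|^p,\qquad H_0:=\Big|\sum_jc_ja_ja_j'\Big|\ge r^{-1/2}.
\end{align*}
The last inequality holds because the matrix has trace one and rank at most $r$.

Fix a smooth even $\chi:\R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\theta\in(0,1/2]$ let
\begin{align*}
f(y):=|y|^p\chi(y/\theta)\one\{p<4\},\qquad h(y):=\theta^p+|y|^p-f(y),\qquad L:=C_1p/\theta,
\end{align*}
where $C_1\ge3$ is large enough. Then $h$ is even and $C^4$, and
\begin{align}\label{eq:h}
1\le\frac{h(y)}{(\theta\vee|y|)^p}\le2,\qquad|h^{(i)}|\le L^ih\quad(i\le4),\qquad h(y+z)\lesssim h(y)(1+|Lz|^p).
\end{align}
The last bound follows from $\theta\vee|y+z|\le(\theta\vee|y|)(1\vee|Lz|)(1+1/p)$. Define the following functions of $x$:
\begin{align*}
F:=\sum_jc_jh(y_j),\quad B:=\sum_jc_jh(y_j)a_ja_j',\quad H:=|B|,\quad w_j:=\frac{c_jh(y_j)}F,\quad R:=\sum_jc_jf(y_j).
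\end{align*}
Thus $F=F_0+\theta^p-R\ge F_0$, $\sum_jw_j=1$ and $\mathrm{tr}(B)=F$. The identity $|\sum_jb_ja_j^{\otimes i}|^2=\sum_{j,k}b_jb_k\rho_{jk}^i$ and~\eqref{eq:h} give
\begin{gather}
\frac1r\vee\sum_jw_j^2\le\frac{H^2}{F^2}=\sum_{j,k}w_jw_k\rho_{jk}^2,\qquad H\ge\theta^pH_0,\label{eq:overlap}\\
|\nabla F|\le LF,\qquad|\nabla^2F|\le L^2H,\qquad|\nabla^3F|\le L^3H,\qquad|\nabla H|\le|\nabla B|\le LH.\label{eq:der}
\end{gather}

\subsection{Auxiliary results I (Scale of the fluctuations)}
In this subsection all functions are evaluated at $G$. The first lemma shows that $H$ is rarely small relative to $F$. The next two show that $H$, or $H_0$ if $p<4$, bounds the fluctuations from below.

\begin{lemma}\label{lem:overlap}
For all $\kappa>0$, $\PP(H\le\kappa F)\lesssim L^3\kappa\sqrt N$.
\end{lemma}

The ratio $H^2/F^2$ is a mean squared overlap under the weights $w_j$. Studying overlaps by Gaussian integration by parts is standard for spin glasses \citep[see][]{Ch14}.

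\begin{lemma}\label{lem:large}
If $p\ge4$, then $\sup_t\PP\big(|F-t|\le L^{-28}(|\nabla F|+H)\big)\lesssim\theta$.
\end{lemma}

\begin{lemma}\label{lem:small}
If $p<4$, then $\sup_t\PP(|F_0-t|\le\delta H_0)\lesssim\delta^{1/12}$ for all $\delta>0$.
\end{lemma}

From now on set
\begin{align*}
\kappa:=L^{-4}\nu_1^{-1/2},\qquad\eta:=L^{-29},\qquad D:=\big(L^{-2}|\nabla F|^2+H^2+\kappa^2F^2\big)^{1/2}.
\end{align*}

\begin{lemma}\label{lem:layer}
For all $p<\infty$ and $t\in\R$, $\PP(|F-t|\le\eta D)+\PP(|F_0-t|\le\eta D)\lesssim\theta^{1/24}$.
\end{lemma}

\subsection{Auxiliary results II (Central limit theorem)}
\begin{lemma}\label{lem:rough}
Let $S=n^{-1/2}\sum_{i=1}^n\xi_i$, where the $\xi_i$ are i.i.d., centered, have identity covariance and satisfy~\eqref{eq:mom}. Then $\E(R(S)-\E R(G))^2\lesssim\theta^2H_0^2+K^4/n$.
\end{lemma}

\begin{proposition}\label{prop:clt}
Let $(\xi_i^1,\xi_i^2)$ be i.i.d.\ centered pairs whose joint covariance is the identity and whose components both satisfy~\eqref{eq:mom}. Put $S^k=n^{-1/2}\sum_i\xi_i^k$ and $J(t)=\PP(F_0(G)\le t)$. If $n\ge(KL)^Cn_*$, then for all $t_1,t_2\in(-\infty,\infty]$,
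\begin{align*}
\big|\PP\big(F_0(S^1)\le t_1,\ F_0(S^2)\le t_2\big)-J(t_1)J(t_2)\big|\lesssim\theta^{1/24}.
\end{align*}
\end{proposition}

The proof smooths the indicator with the variable bandwidth $\eta D(x)$. The idea of comparing a function with its own derivatives, here and in Lemma~\ref{lem:large}, comes from work on polynomial threshold functions \citep{Ka11}. We treat pairs so that the bootstrap can be handled by the argument of \citet{Ho52}.

\subsection{Auxiliary results III (Known Gaussian inequalities)}
Let $Y$ be a centered Gaussian vector in $\R^k$.
\begin{itemize}
\item[(G1)] If $\varphi$ is even and $g,g'$ are jointly standard normal with correlation $\rho$, then $\mathrm{Cov}(\varphi(g),\varphi(g'))\le\rho^2\Var\,\varphi(g)$. This follows from the Hermite expansion.
\item[(G2)] For a norm with $\E\|Y\|>0$, $\PP(\|Y\|\le t\,\E\|Y\|)\lesssim t$ \citep{La99}.
\item[(G3)] For a symmetric convex set $\mathcal C$, $\PP(Y+z\in\mathcal C)\le\PP(Y\in\mathcal C)$ \citep{An55}, and $\PP(Y\in\mathcal C,|a'Y|\le t)\ge\PP(Y\in\mathcal C)\PP(|a'Y|\le t)$ \citep{Si67}.
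\item[(G4)] Let $u:\R^k\to\R^l$ and $U:\R^k\to\R^{l\times k}$ be bounded and $C^1$ with bounded derivatives. Evaluated at $G$, they satisfy
$|\E\langle U,\nabla u\rangle|\le\sup|u|\,(\E|U|^2+\E|\nabla U|^2)^{1/2}$.
This is integration by parts and the $L_2$ bound for the Gaussian divergence \citep[Section 1.3]{Nu06}.
\item[(G5)] If $\Var\,Y_j\ge\sigma^2>0$ for all $j$, then $\PP(t\le\|Y\|_\infty\le t+\delta)\lesssim\delta\sqrt{\log(ek)}/\sigma$. This is Nazarov's inequality \citep{CCK17}.
\end{itemize}

\section{Proofs}\label{apx:proofs}
\subsection{Proofs for Sections~\ref{sec:main} and~\ref{sec:app}}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use Le Cam's two-point bound. Suppose that two laws in $\mathcal P$ give distributions of $T_{n,p}$ at distance $\delta$, and samples at total variation distance at most $2/3$. Then $\mathcal M_n\ge\delta/6$.

\textbf{Step 1. A random scale.} Take $A$ from Theorem~\ref{thm:anti}(ii), so that $W:=\log\|AG\|_p$ lies in an interval $\mathcal I$ of length $C\nu_1^{-1/2}$ with probability at least $3/4$. Let $X_1=\sqrt{1+b}\,AG$, where $b\sim\mathrm{Bernoulli}(\pi)$ is independent of $G$. This law is sub-Gaussian with an absolute constant and belongs to $\mathcal P$. Moreover, $\log T_{n,p}$ is distributed as $W+\zeta$, where $\zeta=\frac12\log(1+\mathrm{Bin}(n,\pi)/n)$ is independent of $W$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$.

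Let $\pi=1/2$. Then $\log\widetilde T_p$ is distributed as $W+z_0$, where $z_0=\frac12\log\frac32$. Adding an independent variable does not increase $\varrho$, so
\begin{align*}
\varrho\Big(W+\sum_{i\le k}(\zeta_i-z_0),\ W\Big)\le k\,\varrho(T_{n,p},\widetilde T_p).
\end{align*}
We have $\Var\,\zeta\gtrsim1/n$ and $\E|\zeta-\E\zeta|^3\lesssim n^{-3/2}$. By the Berry-Esseen theorem, the first variable in the display lies in $\mathcal I$ with probability at most $C(1+\sqrt{n/\nu_1})/\sqrt k$. This is at most $1/4$ for some $k\lesssim1+n/\nu_1$. The left side is then at least $1/4$, so $\mathcal G_n\gtrsim1\wedge(\nu_1/n)$.

Let $\zeta'$ correspond to $\pi'=1/2+1/(4\sqrt n)$. A monotone coupling gives $\E\zeta'-\E\zeta\gtrsim n^{-1/2}$, and both variances are $O(1/n)$. Chebyshev's inequality now yields some $k\lesssim1+\sqrt{n/\nu_1}$ with
\begin{align*}
\frac13\le\varrho\Big(W+\sum_{i\le k}\zeta_i,\ W+\sum_{i\le k}\zeta_i'\Big)\le k\,\varrho(W+\zeta,W+\zeta').
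\end{align*}
The $\chi^2$-divergence between the two samples is at most $(1+1/(4n))^n-1<1$. Hence $\mathcal M_n\gtrsim1\wedge\sqrt{\nu_1/n}$.

If $p<s$, then $\nu_2=r^{1/(s-2)}\le(2^p\nu_1)^{1/(s-2)}\le4\nu_1$ and the proof is complete. Assume from now on that $p\ge s$.

\textbf{Step 2. A frame.} Let $m'=\lfloor m\rfloor\ge r$. There are unit vectors $a_1,\dots,a_{m'}\in\R^r$ such that the $d\times r$ matrix $A$ with these rows, padded with zeros, satisfies
\begin{align}\label{eq:frame}
\|Au\|_s\lesssim\sqrt s\,|u|\quad\text{for all }u,\qquad\sum_{j,k}(a_j'a_k)^2\lesssim m^2/r.
\end{align}
Indeed, take independent random entries $\pm r^{-1/2}$. Chevet's inequality \citep[Theorem 8.7.1]{Ve18} gives $\E\sup_{|u|=1}\|Au\|_s\lesssim r^{-1/2}(\sqrt r+\sqrt s\,m^{1/s})\lesssim\sqrt s$. The double sum has mean at most $2m^2/r$. Markov's inequality gives~\eqref{eq:frame}.

Put $\tau=C_2\sqrt\ell\,(m/\sqrt r)^{1/p}$. For $C_2$ large, we claim that some $t$ satisfies
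\begin{align}\label{eq:jump}
\pi_0:=\PP(\|AG\|_p>t)\le\tfrac19,\qquad\PP(\|A(G\pm\tau a_j)\|_p>t)\ge\tfrac79\quad\text{for all }j.
\end{align}
The $j$th coordinate of the shifted vector exceeds $\tau-3$ in absolute value with probability at least $8/9$. If $p>\log(ed)$, then $\E\|AG\|_p\le e\,\E\|AG\|_\infty\lesssim\sqrt\ell$, and~\eqref{eq:jump} follows.

If $p\le\log(ed)$, let $\mu_p=\E\|AG\|_p^p$. By (G1) and~\eqref{eq:frame}, the sum $\sum_k|a_k'G|^p$ has variance at most $v^2:=C(2p)^pm^2/r$, with or without its $j$th term. Take $t^p=\mu_p+3v$. Since $\E|g|^p\le v$, the sum without the $j$th term is at least $\mu_p-4v$ with probability at least $8/9$. By (G3), this remains true after the shift. Finally, $(\tau-3)^p>7v$ for $C_2$ large. This proves~\eqref{eq:jump}.

\textbf{Step 3. A rare large observation.} Set
\begin{align*}
\lambda:=\tfrac12\wedge\big(m\,n^{1-s/2}\tau^{-s}\big)\ge\tfrac12\wedge\big(c\nu_2/(\ell^2n)\big)^{s/2-1},
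\end{align*}
where we used $s/2\le s-2$. Let $P_1$ be the law of $A(G+\tau\sqrt n\,b\,\mathsf a)$. Here $b\sim\mathrm{Bernoulli}(\lambda/n)$, $\mathsf a$ is a uniformly chosen $a_j$ with a random sign, and $G,b,\mathsf a$ are independent. Define $P_0$ in the same way with $(\lambda/16,4\tau)$ in place of $(\lambda,\tau)$. The two laws have the same covariance matrix. By~\eqref{eq:frame},
\begin{align*}
\E|\tau\sqrt n\,b\,u'\mathsf a|^s=\lambda n^{s/2-1}\tau^s\|Au\|_s^s/m'\le(C\sqrt s\,|u|)^s.
\end{align*}
The Gaussian part alone has variance $|u|^2$, so both laws belong to $\mathcal P$.

Condition on the $b_i$ and $\mathsf a_i$. By (G3), the event $\{T_{n,p}>t\}$ always has conditional probability at least $\pi_0$, with equality if all $b_i$ vanish. Under $P_1$, exactly one $b_i$ equals one with probability at least $\lambda/2$, and then~\eqref{eq:jump} applies. Therefore
\begin{align*}
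P_1(T_{n,p}>t)\ge\pi_0+\lambda/3,\qquad P_0(T_{n,p}>t)\le\pi_0+\lambda/16.
\end{align*}
Both laws have the same Gaussian proxy, so $\mathcal G_n\gtrsim\lambda$. The samples are at total variation distance at most $\lambda+\lambda/16<2/3$, so $\mathcal M_n\gtrsim\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
It suffices to bound both errors by a constant multiple of $\varepsilon$.

\textbf{Step 1. Finite $p$.} Let $\delta=\varepsilon^3$, $\theta=\delta^{24}$ and $n\ge(Kp/\varepsilon)^Cn_*$. Proposition~\ref{prop:clt} with independent components and $t_2=\infty$ gives $\varrho(T_{n,p},\widetilde T_p)\lesssim\delta$.

Take two independent sets of multipliers $(g_i^1)$ and $(g_i^2)$, with bootstrap statistics $T_1^*$ and $T_2^*$. The pairs $(g_i^1\xi_i,g_i^2\xi_i)$ satisfy the conditions of Proposition~\ref{prop:clt} with $K^2$ in place of $K$. Put $T_k^\circ=\|n^{-1/2}\sum_ig_i^kX_i\|_p$. The joint distribution function of $(T_1^\circ,T_2^\circ)$ is then within $C\delta$ of that of two independent copies of $\widetilde T_p$.

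We have $|T_k^*-T_k^\circ|\le|\bar g^k|\,T_{n,p}$, where $\bar g^k$ is the mean of the multipliers. By Markov's inequality, (G2) and the approximations just proved, with probability at least $1-C\delta$,
\begin{align*}
|\bar g^k|\le\frac1{\delta\sqrt n},\qquad T_{n,p}\le\frac{\E\widetilde T_p}\delta,\qquad T_k^\circ\ge\delta\,\E\widetilde T_p .
\end{align*}
On this event $|T_k^*/T_k^\circ-1|\le\delta^{-3}n^{-1/2}$. By Theorem~\ref{thm:anti}(i), the joint approximation therefore also holds for $(T_1^*,T_2^*)$, with error $C\delta$. These two variables are conditionally i.i.d.\ given $X$. Expanding the square gives
\begin{align*}
\E\big(\PP(T^*_{n,p}\le t\mid X)-\PP(\widetilde T_p\le t)\big)^2\lesssim\delta\qquad\text{for every }t.
\end{align*}
Apply this at the $j/k$-quantiles of the continuous variable $\widetilde T_p$. By monotonicity, the expected supremum over $t$ of the absolute difference is at most $1/k+C\sqrt{k\delta}$. Choose $k=\lceil1/\varepsilon\rceil$.

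\textbf{Step 2. Large $p$.} Let $p_0=(\log(ed)/\varepsilon)^{C_3}\ge2\log d$. If $p\le p_0$, then $p\le(\ell/\varepsilon)^{C_3}$ and Step 1 applies. If $p>p_0$, then $\|x\|_p\le\|x\|_{p_0}\le d^{1/p_0}\|x\|_p$ and $\nu_1=1$. For $C_3$ large, $d^{1/p_0}$ is smaller than the window factor in Theorem~\ref{thm:anti}(i). Hence the distance to the Gaussian proxy at exponent $p$ exceeds that at $p_0$ by at most $\varepsilon$. This holds both for the statistic and for the conditional law of its bootstrap version. Since $\nu_2$ is nondecreasing in $p$, we may apply Step 1 at $p_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:fixed}--\ref{cor:test}}]
For fixed $p,s,K$, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that each error vanishes exactly when $n_*=o(n)$. Here $2^{-p}r\le\nu_1\le r$. If $p\le s$, then $\nu_2\le r$. If $p>s$, then $\nu_2\le r^{s(p-s+1)/(p(s-2))}$, with equality for $d\ge r^{s/2}$. This exponent is at most one exactly when $p\le s(s-1)/2$. Corollary~\ref{cor:fixed} follows.

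The lower bound in Corollary~\ref{cor:light} is Step 1 of the proof of Theorem~\ref{thm:lower}. For the upper bound, Assumption~\ref{ass} holds with $s=4\log(ed)$ and $K=CK_0s$, and then $\nu_2\le d^{2/(s-2)}\le e$.

For Corollary~\ref{cor:test}, Markov's inequality shows that, with probability at least $1-2\sqrt\varepsilon$, the bootstrap distribution function is uniformly within $\sqrt\varepsilon$ of that of $\widetilde T_p$. On this event $c^*(1-\alpha)$ lies between the $(1-\alpha\mp\sqrt\varepsilon)$-quantiles of $\widetilde T_p$. Now use $\mathcal G_n\le\varepsilon$.
\end{proof}

\subsection{Proofs for Appendix~\ref{apx:tech}}
For $p<\infty$ put
\begin{align*}
y_*^2:=(2p)\wedge(p\vee2\log d),\qquad\pi_*:=(y_*^2/p)^{p/2}e^{-(y_*^2-p)/2},\qquad e_*:=de^{-y_*^2/2}.
\end{align*}
Then $\sqrt p\le y_*\le\sqrt{2p}$ and $\pi_*\le1$. In each of the three ranges of $p$, $N=(1\vee e_*)/\pi_*^2$.

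\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anti}}]
\textbf{Case (i).} A bound $C\varepsilon$ suffices. Suppose first that $p\le\log^2(ed)/\varepsilon^2$, so that $p\le\ell^2/\varepsilon^2$. If $t\le F_0\le(1+\eta\kappa)t$, then $|F_0-t|\le\eta\kappa F\le\eta D$. Since $(1+\eta\kappa/(2p))^p\le1+\eta\kappa$, the claim follows from Lemma~\ref{lem:layer} with $\theta=\varepsilon^{24}$.

For larger $p$ put $\delta=\varepsilon^2/\log(ed)$. Then $\|Z\|_\infty\le\|Z\|_p\le e^\delta\|Z\|_\infty$, so it suffices to bound $\PP(t\le\|Z\|_\infty\le e^{2\delta}t)$. The coordinates with standard deviation below $t/\sqrt{2\log(2d/\varepsilon)}$ all stay below $t$ in absolute value, except with probability $\varepsilon$. Applying (G5) to the other coordinates gives the bound $\varepsilon+C\delta\log(ed/\varepsilon)\lesssim\varepsilon$.

\textbf{Case (ii).} Let $G_d$ be standard Gaussian in $\R^d$. We claim that $\log\|G_d\|_p$ lies in an interval of length $CN^{-1/2}$ with probability at least $7/8$. For bounded $N$ this follows from (G2) and Markov's inequality. So let $N$ be large; then $d$ is large and $p<2\log d$.

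With probability $1-O(1/\sqrt{\log d})$, $\|G_d\|_p^p$ equals a sum of $d$ independent copies of $Y=|g|^p\one\{|g|\le\sqrt{2\log d}\}$. Integration over $[\sqrt p-1/2,\sqrt p]$ gives $\E Y\gtrsim(p/e)^{p/2}$. On $[0,\sqrt{2\log d}]$ the function $y^{2p}e^{-y^2/2}$ is largest at $y_*$, and its logarithm has second derivative at most $-1$. Hence $\E Y^2\lesssim y_*^{2p}e^{-y_*^2/2}$, and
\begin{align*}
\frac{\Var\,Y}{d(\E Y)^2}\lesssim\frac{\pi_*^2}{e_*}=\frac1N.
\end{align*}
Chebyshev's inequality proves the claim, and with it the case $r=d$.

For $r<d$, let $\Gamma$ be a $d\times r$ standard Gaussian matrix independent of $G\in\R^r$. Then $\Gamma G$ is distributed as $|G|G_d$. Apply the claim to $\|G_d\|_p$, and also to $|G|$ using $N(r,2)\ge r/4$. By Fubini's theorem, some realization of $\Gamma$ has the required property.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:overlap}}]
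\textbf{Step 1. A test function.} Let $\omega(y)=h(y)e^{-y^2/2}$. The function $y^pe^{-y^2/2}$ increases up to $\sqrt p$ and then decreases. By~\eqref{eq:h}, it follows that $\omega(u)/\omega(y)\lesssim1/\pi_*$ for $0\le u\le y\le y_*$. Let $\psi$ be continuous, odd and constant on $[y_*,\infty)$, with
\begin{align*}
\psi(y)=\frac1{\omega(y)}\int_0^ye^{(y-u)/y_*}\omega(u)\,du,\qquad0\le y\le y_* .
\end{align*}
Then $|\psi|\le\Lambda:=Cy_*/\pi_*$. The function $\mathcal A\psi:=\psi'+(h'/h-y)\psi$ equals $1+|\psi|/y_*$ on $(-y_*,y_*)$. Hence, almost everywhere,
\begin{align}\label{eq:stein}
\mathcal A\psi(y)\ge1+|\psi(y)|/y_*-C\Lambda(L+|y|)\one\{|y|>y_*\}.
\end{align}

\textbf{Step 2. Integration by parts.} Put
\begin{align*}
W=\sum_jw_j\psi(y_j)a_j,\qquad Y=\sum_jw_j|\psi(y_j)|,\qquad\zeta=\chi\big(H/(2\kappa F)\big).
\end{align*}
By~\eqref{eq:der}, $|\nabla\log(H/F)|\le2L$, so $|\nabla\zeta|\lesssim L$. Also
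\begin{align*}
\mathrm{div}\,W-x'W=\sum_jw_j\mathcal A\psi(y_j)-W'\nabla F/F.
\end{align*}
The field $\zeta^2W$ is bounded and Lipschitz, so $\mathrm{div}(\zeta^2W)-\zeta^2x'W$ has Gaussian mean zero. Thus
\begin{align}\label{eq:ibp}
\E\Big[\zeta^2\sum_jw_j\mathcal A\psi(y_j)\Big]\le CL\,\E[\zeta|W|].
\end{align}
On the support of $\zeta$ we have $H/F\le2\kappa$. There, Cauchy-Schwarz and~\eqref{eq:overlap} give
\begin{align*}
|W|^2=\sum_{j,k}w_jw_k\psi(y_j)\psi(y_k)\rho_{jk}\le\frac HF\sum_jw_j\psi(y_j)^2\le2\kappa\Lambda Y.
\end{align*}
The right side of~\eqref{eq:ibp} is therefore at most $\E[\zeta^2Y]/y_*+CL^2\kappa\Lambda y_*$. On the same set $\sum_jw_j^2\le4\kappa^2$, so
\begin{align*}
\E\Big[\zeta^2\sum_jw_j(L+|y_j|)\one\{|y_j|>y_*\}\Big]\le2\kappa\Big(d\,\E\big[(L+|g|)^2\one\{|g|>y_*\}\big]\Big)^{1/2}\lesssim\kappa L\sqrt{e_*}.
\end{align*}
Insert~\eqref{eq:stein} into~\eqref{eq:ibp}. The terms in $Y$ cancel, and since $y_*^2\le L$,
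\[
\PP(H\le\kappa F)\le\E\zeta^2\lesssim\kappa\Lambda(L^2y_*+L\sqrt{e_*})\lesssim L^3\kappa\sqrt N.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:large}}]
\textbf{Step 1. The Hessian is large.} Let $B_1$ be the part of the sum $B$ from indices with $|y_j|\notin[\theta,L^2]$. Since $\E|g|^{4p}\le(4p)^{2p}$,
\begin{align*}
\E|B_1|^2\le H_0^2\,\E\big[h(g)^2\one\{|g|\notin[\theta,L^2]\}\big]\le4H_0^2\big(\theta^{2p+1}+(4p/L^2)^{2p}\big)\lesssim\theta^{2p+1}H_0^2.
\end{align*}
As $H\ge\theta^pH_0$, we have $|B_1|\le H/2$ with probability at least $1-C\theta$. Now $h''\ge0$ everywhere, and $h''(y)\ge2L^{-4}h(y)$ if $|y|\in[\theta,L^2]$. On this event, therefore, $|\nabla^2F|\ge2L^{-4}|B-B_1|\ge L^{-4}H$.

\textbf{Step 2. The gradient is large.} Let $\beta=L^{-12}$ and
\begin{align*}
Q=(|\nabla F|^2+\beta^2H^2)^{1/2},\qquad u=\nabla F/Q,\qquad U=\nabla^2F/H.
\end{align*}
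By~\eqref{eq:der}, $|U|\le L^2$, $|\nabla U|\le2L^3$ and $|\nabla Q|/Q+|\nabla u|\lesssim L^2/\beta$. Differentiation gives
\begin{align*}
\nabla u=\frac{(I-uu')\nabla^2F}Q-\frac{\beta^2H\,u(\nabla H)'}{Q^2},\qquad\text{so}\qquad\langle U,\nabla u\rangle\ge\frac{\beta^2H|\nabla^2F|^2}{Q^3}-L^3 .
\end{align*}
Here we used $1-|u|^2=\beta^2H^2/Q^2$. By (G4), the last fraction has mean at most $CL^3$. It is at least $cL^{-8}/\beta$ if $|\nabla F|\le\beta H$ and the event of Step 1 occurs. Hence $\PP(|\nabla F|\le\beta H)\lesssim\theta+L^{11}\beta\lesssim\theta$.

\textbf{Step 3. Conclusion.} Let $\delta=L^{-15}$ and $v=(F-t)/(\delta Q)$. Then
\begin{align*}
\langle u,\nabla\arctan v\rangle\ge\frac{|u|^2}{\delta(1+v^2)}-\frac{CL^2}\beta .
\end{align*}
By (G4), the left side has mean at most $CL^2/\beta$. Since $|u|^2\ge1/2$ when $|\nabla F|>\beta H$,
\begin{align*}
\PP(|F-t|\le\delta Q,\ |\nabla F|>\beta H)\lesssim\delta L^2/\beta\le\theta .
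\end{align*}
Finally, $L^{-28}(|\nabla F|+H)\le\delta Q$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:small}}]
Fix $t>0$. Put $\mathcal C=\{F_0\le t\}$, $u=J(t)=\PP(G\in\mathcal C)$ and $U=\sum_jc_ja_ja_j'/H_0$. Then $|U|=1$ and $0\preceq U\preceq I$.

\textbf{Step 1. Midpoints.} Let $x\sim N(0,I-U/2)$ and $z\sim N(0,U/2)$ be independent. The vectors $x\pm z$ are standard Gaussian with cross-covariance $I-U\succeq0$. They can thus be realized as conditionally i.i.d.\ vectors, and by Jensen's inequality both lie in $\mathcal C$ with probability at least $u^2$. The set $\mathcal C_z=(\mathcal C-z)\cap(\mathcal C+z)$ is symmetric and convex, and $u_z:=\PP(x\in\mathcal C_z\mid z)$ satisfies $\E u_z\ge u^2$. Write $z_j=a_j'z$. For $x\in\mathcal C_z$,
\begin{align}\label{eq:mid}
2\big(t-F_0(x)\big)\ge\sum_jc_j\Delta(y_j,z_j),\qquad\Delta(y,b):=|y+b|^p+|y-b|^p-2|y|^p\ge0.
\end{align}
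Each $y_j$ has variance in $[1/2,1]$. We claim that
\begin{align}\label{eq:second}
\E\big[\one\{x\in\mathcal C_z\}\Delta(y_j,z_j)\mid z\big]\gtrsim u_z^3(z_j^2\wedge1).
\end{align}
For $2\le p<4$ we have $\Delta(y,b)\ge|y|^{p-2}b^2$. Also $|y_j|\ge u_z/4$ on a part of $\mathcal C_z$ of probability at least $u_z/2$. This gives~\eqref{eq:second}.

For $1\le p<2$, the derivative of $|y|^p$ is odd and is concave on $[0,\infty)$. Hence $\Delta(y,b)$ is nonincreasing in $|y|$, and by (G3) the left side of~\eqref{eq:second} is at least $u_z\E[\Delta(y_j,z_j)\mid z]$. The second distributional derivative of $|y|^p$ gives mass $2p$ to $[-1,1]$. So the even convex function $b\mapsto\E|y_j+b|^p$ has second derivative at least $c$ on $[-1,1]$, and~\eqref{eq:second} follows again.

Let $v_j=\Var\,z_j\le1/2$, so that $\sum_jc_jv_j=H_0/2$. We have $\PP(u_z\ge u^2/2)\ge u^2/2$ and $\PP(|z_j|<u^2\sqrt{v_j}/4)\le u^2/4$. Therefore $\E[u_z^3(z_j^2\wedge1)]\gtrsim u^{12}v_j$. With~\eqref{eq:mid} and~\eqref{eq:second} this gives $\E(t-F_0(x))_+\gtrsim u^{12}H_0$.

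The density of $x$ relative to $G$ has second moment $\det(I-U^2/4)^{-1/2}\lesssim1$. By Cauchy-Schwarz,
\begin{align*}
\E\big(t-F_0(G)\big)_+^2\gtrsim u^{24}H_0^2 .
\end{align*}

\textbf{Step 2. Log-concavity.} Since $F_0$ is convex, $J$ is log-concave \citep{Pr73}. If $J'(t)$ exists and is positive, then $J(t-v)\le u\exp(-vJ'(t)/u)$, and so
\begin{align*}
\E\big(t-F_0(G)\big)_+^2=\int_0^\infty2vJ(t-v)\,dv\le2u^3/J'(t)^2 .
\end{align*}
Hence $u^{11}J'(t)\lesssim1/H_0$. Thus $J^{12}$ is Lipschitz with constant $C/H_0$. The lemma follows from $(b-a)^{12}\le b^{12}-a^{12}$ for $0\le a\le b$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:layer}}]
Let $p\ge4$, so that $F=F_0+\theta^p$. We have $\PP(H<\kappa F)\lesssim\theta$, by~\eqref{eq:overlap} if $\nu_1=r$ and by Lemma~\ref{lem:overlap} if $\nu_1=N$. Outside this event $D\le2(|\nabla F|+H)$, and Lemma~\ref{lem:large} applies.

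Let $p<4$. Then $\E F^2\lesssim1$ and $\E H^2\lesssim H_0^2$. Also $\kappa\le H_0$, because $\nu_1\ge r/16$. As $\nabla F$ is odd, the Gaussian Poincar\'e inequality gives $\E|\nabla F|^2\le\E|\nabla^2F|^2\lesssim L^4H_0^2$. Hence $\E D^2\lesssim L^2H_0^2$. By (G1) and $|f|\le\theta$, we also have $\Var\,R\le\theta^2H_0^2$. So with probability at least $1-C\theta$, both $\eta D$ and $|R-\E R|$ are at most $\theta^{1/2}H_0$. Now apply Lemma~\ref{lem:small}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rough}}]
We may assume $p<4$. The derivative of $|y|^p\chi(y)$ has bounded variation, uniformly in $p$. Hence $f(y)=\int\hat f(v)\cos(vy)\,dv$ with $|\hat f(v)|\lesssim\theta^{p+1}/(1+\theta^2v^2)$. Restrict the integral to $|v|\le v_0:=c\sqrt n/K^2$, and call the resulting functions $f_0$ and $R_0$. Then
\begin{align*}
\sup|R-R_0|\lesssim1/v_0,\qquad\sup|f_0|\le\int|\hat f|\lesssim\theta .
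\end{align*}
By (G1), $\Var\,R_0(G)\lesssim\theta^2H_0^2$.

Let $u$ be a unit vector and $\mu_3=\E(u'\xi_1)^3$, so that $|\mu_3|\le K^2$. For $|t|\le2v_0$, Taylor expansion of the characteristic function gives
\begin{align*}
\E e^{\mathrm it\,u'S}=\exp\Big(-\frac{t^2}2-\frac{\mathrm i\mu_3t^3}{6\sqrt n}+O\Big(\frac{K^4t^4}n\Big)\Big).
\end{align*}
The cubic term enters the real part only through its square. For $c$ small, therefore,
\begin{align*}
\big|\E\cos(t\,u'S)-e^{-t^2/2}\big|\lesssim e^{-t^2/4}K^4(t^4+t^6)/n\lesssim K^4/n .
\end{align*}
Both $R_0$ and $R_0^2$ are integrals of such cosines against signed measures of total variation at most $C$. So $\E(R_0(S)-\E R_0(G))^2\le\Var\,R_0(G)+CK^4/n$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:clt}}]
By taking limits we may assume that $t_1,t_2$ are finite.

\textbf{Step 1. Smoothing.} For a threshold $t$, define the vector-valued function
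\begin{align*}
V(x):=\big(F-t,\ \nabla F/L,\ B,\ \kappa F\big)=\sum_jV_j(y_j)-(t,0,0,0),
\end{align*}
where $V_j=c_j(h,\,h'a_j/L,\,ha_ja_j',\,\kappa h)$. By~\eqref{eq:h} and~\eqref{eq:der},
\begin{align}\label{eq:V}
|V|\ge D\ge\kappa F,\qquad|\nabla V|\lesssim L|V|,\qquad|V_j^{(i)}|\lesssim L^ic_jh\quad(0\le i\le3).
\end{align}
Write $V=(u,v)$ with $u=F-t$ and $|v|=D$. Let $\varphi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Let $\Psi(u,v)$ be either $\varphi(u/(\eta|v|))$ or $\varphi(1+u/(\eta|v|))$. These two functions bound $\one\{u\le0\}$ from above and below, and agree with it if $|u|>\eta|v|$. They extend smoothly to all $V\ne0$. Their derivatives of order $i\le3$ have operator norm at most $C(\eta|V|)^{-i}$.

\textbf{Step 2. One replacement.} Let $V^k$ be $V$ with threshold $t_k$. Fix points $x^1,x^2$, and add a summand $(\xi^1,\xi^2)/\sqrt n$. We may write
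\begin{align*}
\prod_{k=1}^2\Psi\big(V^k(x^k+\xi^k/\sqrt n)\big)=\Theta(e),\qquad e:=\bigg(\frac{V^k(x^k+\xi^k/\sqrt n)-V^k(x^k)}{\eta|V^k(x^k)|}\bigg)_{k=1,2}.
\end{align*}
Here $\Theta$ takes values in $[0,1]$, and its derivatives up to order three are bounded by $C$ on $\{|e|\le1/2\}$. Split $e=e_1+e_2+e_3$ into its linear and quadratic Taylor terms in $(\xi^1,\xi^2)$ and the remainder. Then
\begin{align}\label{eq:taylor}
\begin{split}
&\big|\Theta(e)-\Theta(0)-\nabla\Theta(0)[e_1+e_2]-\tfrac12\nabla^2\Theta(0)[e_1,e_1]\big|\\
&\qquad\lesssim|e_1|^3+|e_1||e_2|+|e_2|^2+(1\wedge|e_3|).
\end{split}
\end{align}
If all $|e_i|\le1/6$, this is Taylor's theorem. Otherwise the right side is at least $c$, and the left side is at most $C(1+|e_1|^2+|e_2|)$, so~\eqref{eq:taylor} holds again.

We bound the moments of each of the two components, omitting the superscript. Put $M=KL/\eta$ and $z_j=a_j'\xi/\sqrt n$. The weights $w_j=w_j(x)$ are fixed. By~\eqref{eq:mom} and Minkowski's inequality, $(\E|\Gamma\xi|^s)^{1/s}\le K|\Gamma|$ for every matrix $\Gamma$. With~\eqref{eq:V} this gives $(\E|e_1|^4)^{1/4}\lesssim M/\sqrt n$. Moreover,
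\begin{align*}
|e_2|\lesssim\frac1{\eta\kappa}\sum_jw_j|Lz_j|^2,\qquad|e_3|\lesssim\frac1{\eta\kappa}\sum_jw_j\big(|Lz_j|^3+|Lz_j|^q\big).
\end{align*}
For the second bound, apply Taylor's theorem to $V_j$ if $|Lz_j|\le1$. Otherwise bound $V_j(y_j+z_j)$ and its Taylor polynomial separately. Both cases use the last part of~\eqref{eq:h}. The first bound gives $(\E|e_2|^2)^{1/2}\lesssim M^2/(\kappa n)$.

Let $\xi_*=\max_j|a_j'\xi|\le|\xi|$. Then $\E\xi_*^s\le K^s(d\wedge r^{s/2})=K^sm$. By H\"older's inequality,
\begin{align*}
\E\Big(\sum_jw_j|a_j'\xi|^q\Big)^{s/q}\le\E\Big[\xi_*^{s(1-s/q)}\Big(\sum_jw_j|a_j'\xi|^s\Big)^{s/q}\Big]\le K^sm^{1-s/q}.
\end{align*}
Use $1\wedge b\le b^{s/q}$ for the $q$th powers in $e_3$. It follows that $n$ times the mean of the right side of~\eqref{eq:taylor} is at most a constant multiple of
\begin{align}\label{eq:total}
M^4\Big(\frac1{\kappa\sqrt n}+\frac1{\kappa^2n}\Big)+M^sn^{1-s/2}m^{1-s/q}\kappa^{-s/q}.
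\end{align}
Since $\kappa^{-s/q}\le L^4r^{s/(2q)}$ and $s\le4(s/2-1)$, the last term is at most $((ML)^4\nu_2/n)^{s/2-1}$. Thus~\eqref{eq:total} is at most $\theta$ when $n\ge(KL)^Cn_*$.

\textbf{Step 3. Summation.} The bounds in Step 2 are uniform in $x^1,x^2$. They also hold for standard Gaussian summands, because $K\ge\sqrt s$. The expression subtracted from $\Theta(e)$ in~\eqref{eq:taylor} is a polynomial of degree two in the summand, so its mean is the same in both cases. Replace the $n$ summands by Gaussian ones, one at a time. Step 1 and Lemma~\ref{lem:layer} then give
\begin{align*}
\Big|\PP\big(F(S^1)\le t_1,\ F(S^2)\le t_2\big)-\PP\big(F(G)\le t_1\big)\PP\big(F(G)\le t_2\big)\Big|\lesssim\theta^{1/24}.
\end{align*}
For $p\ge4$ this is the claim. For $p<4$ we have $H_0^2\ge1/(16\nu_1)$, so $K^4/n\le\theta^2H_0^2$. By Lemma~\ref{lem:rough}, with probability at least $1-C\theta$, the difference $F_0-F$ is within $\theta^{1/2}H_0$ of the constant $\E R(G)-\theta^p$ at each of $S^1$, $S^2$ and $G$. By Lemma~\ref{lem:small}, passing from $F$ to $F_0$ costs at most $C\theta^{1/24}$.
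\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Anderson(1955)]{An55} Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176.
\bibitem[Bennett et al.(1977)]{BDGJN77} Bennett, G., Dor, L. E., Goodman, V., Johnson, W. B., and Newman, C. M. (1977). On uncomplemented subspaces of $L_p$, $1<p<2$. \emph{Israel J. Math.}, 26:178--187.
\bibitem[Bogachev(2006)]{Bo06} Bogachev, L. (2006). Limit laws for norms of IID samples with Weibull tails. \emph{J. Theoret. Probab.}, 19:849--873.
\bibitem[Chatterjee(2014)]{Ch14} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\bibitem[Chernozhukov et al.(2013)]{CCK13} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819.
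\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
\bibitem[Chernozhukov et al.(2026)]{CCKK26} Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
\bibitem[Fang and Koike(2024)]{FK24} Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Ann. Appl. Probab.}, 34:2065--2106.
\bibitem[Giessing and Fan(2020)]{GF20} Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.
\bibitem[Giessing and Fan(2023)]{GF23} Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.
\bibitem[Hoeffding(1952)]{Ho52} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.}, 23:169--192.
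\bibitem[Kane(2011)]{Ka11} Kane, D. M. (2011). A small PRG for polynomial threshold functions of Gaussians. \emph{Proc. 52nd IEEE FOCS}, 257--266.
\bibitem[Kock and Preinerstorfer(2023)]{KP23} Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.
\bibitem[Lata{\l}a(1999)]{La99} Lata{\l}a, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In \emph{Convex Geometric Analysis}, MSRI Publ. 34, 123--127.
\bibitem[Ling(2026)]{Ling26} Ling, Z. (2026). The multivariate Berry-Esseen theorem with an absolute constant. arXiv:2611.02195.
\bibitem[Lytova and Tikhomirov(2017)]{LT17} Lytova, A. and Tikhomirov, K. (2017). The variance of the $\ell_p^n$-norm of the Gaussian vector, and Dvoretzky's theorem. arXiv:1705.05052.
\bibitem[Naumov et al.(2026)]{NSSU26} Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
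\bibitem[Nualart(2006)]{Nu06} Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem[Paouris et al.(2017)]{PVZ17} Paouris, G., Valettas, P., and Zinn, J. (2017). Random version of Dvoretzky's theorem in $\ell_p^n$. \emph{Stochastic Process. Appl.}, 127:3187--3227.
\bibitem[Pr\'ekopa(1973)]{Pr73} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.
\bibitem[\v Sid\'ak(1967)]{Si67} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62:626--633.
\bibitem[Vershynin(2018)]{Ve18} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vijaykumar(2026)]{Vi26} Vijaykumar, S. (2026). A scale-free density bound for Gaussian maxima. arXiv:2605.29066.
\bibitem[Xu et al.(2019)]{XZW19} Xu, M., Zhang, D., and Wu, W. B. (2019). Pearson's chi-squared statistics: approximation theory and beyond. \emph{Biometrika}, 106:716--723.
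\bibitem[Zhang and Wu(2017)]{ZW17} Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.}, 45:1895--1919.
\bibitem[Zhilova(2026)]{Zh26} Zhilova, M. (2026). Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106.
\end{thebibliography}
\end{document}
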